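# Holding the Test Fixed: A Short Proof of the Privacy Bounds for Normalized DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially Private Stochastic Gradient Descent (DP-SGD) is usually accounted for as a Subsampled Gaussian Mechanism (SGM). Many implementations then divide the noisy sum by the expected batch size (EASGM) or by the realized batch size (ASGM). Wang, Cui, Cui and Yuan recently derived $f$-DP guarantees for both variants and showed that these can fall below the SGM guarantee as the output dimension grows.

We give a short, self-contained proof of their result that treats both mechanisms at once. The longest step of the original analysis compares Gaussians of unequal variance by differentiating the optimal test. We keep the test fixed instead: its rejection region is a ball, and moving the null distribution away from the ball lowers the false positive rate while leaving the false negative rate unchanged. The proof also gives an explicit rate in the dimension. A brief additional argument shows that the actual leakage exceeds the SGM guarantee in high dimension at every positive sampling ratio.

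## 1 Introduction

Trained models can reveal their training records, and DP-SGD [2] is the standard way to limit this risk. One round draws a Poisson batch, sums its clipped gradients and adds Gaussian noise. The result is usually normalized before it updates the model.

**Normalization and privacy analysis.** When the divisor depends on the dataset, adding a record changes the scale of the noise as well as its mean. Wang, Cui, Cui and Yuan [1] analyzed this effect. Their main result, Theorems 3.6–3.11 of [1], makes three assertions about each of EASGM and ASGM:

1. The mechanism has a per-pair guarantee $f$, which is at least an explicit function $\underline f$ that does not depend on the gradients.
2. The guarantee $f$ is at most an explicit function $\overline f$.
3. As the dimension grows, $\overline f$ tends to $0$ for EASGM and to $(1-q+q(1-q)^N)\,\mathrm{ID}$ for ASGM.

Here $q$ is the sampling ratio, $N$ is the size of the smaller dataset, and $\mathrm{ID}(\alpha)=1-\alpha$.

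**The existing proof.** The only earlier proof we know is the one in [1]. Its core is the monotonicity of a Gaussian trade-off function in the mean [1, Theorem 3.4]. This is proved by applying the implicit function theorem to the optimal threshold, differentiating the power, determining the sign of a sum of four exponentials, and treating mean zero by a limit. The proof also uses four lemmas on mixtures, a second derivative computation for the variance, the tensor calculus of trade-off functions, and a limit theorem from [3].

**Our contributions.** We prove all three assertions for the same functions, with no additional hypothesis. The only testing result we use is the Neyman–Pearson lemma.

**Comparing Gaussians with one test.** We obtain monotonicity in the mean, directly in dimension $n$, by reusing one rejection region (Lemma 2). The same region gives a chi-square formula that settles both the variance comparison and the limit (Lemma 3). No tensor calculus is needed.

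**One analysis for both mechanisms.** Conditioned on the sampling, the two mechanisms differ only in the ratio of two divisors. A single formula then covers every case treated in [1] (Theorems 1 and 2).

**Actual violations.** For $q<1$, the theorems of [1] show that a lower bound on the privacy curve drops below the SGM guarantee. We show that the curve itself does (Theorem 3). This addition is not needed for the main result.

## 2 Preliminary

**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $D,D'$ | $D=\{d_1,\dots,d_N\}$ and $D'=D\cup\{d_{N+1}\}$, with $N\ge1$ |
| $q,\sigma,C,n$ | Sampling ratio in $(0,1]$, noise multiplier, clipping bound, output dimension |
| $\bar g_i$ | Clipped gradient of $d_i$, any vector in $\mathbb R^n$ of norm at most $C$ |
| $S_B$ | $\sum_{i\in B}\bar g_i$ |
| $Z,\ e_1$ | A standard Gaussian vector; the first basis vector |
| $\Phi,\varphi$ | Standard normal distribution function and density |
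| $r$ | $N/(N+1)$ |

### 2.1 Differential Privacy

A test of $P$ against $Q$, possibly randomized, has a Type I error (rejecting under $P$) and a Type II error (accepting under $Q$).

**Definition 1 (Trade-off function [3]).** $T(P,Q)(\alpha)$ is the infimum of the Type II error over all tests with Type I error at most $\alpha$.

The leakage of a mechanism $\mathcal M$ on the pair $(D,D')$ is $T(\mathcal M(D),\mathcal M(D'))$, and a *guarantee* is a lower bound on this function. Applying an invertible affine map to the observation does not change $T$. When $P$ and $Q$ have positive densities, $T$ equals $1$ at $\alpha=0$ and $0$ at $\alpha=1$. This holds for every pair below, so the proofs consider only $0<\alpha<1$.

**Neyman–Pearson lemma [4, Theorem 3.2.1].** Let $P$ and $Q$ have positive densities. Consider the test that rejects when $dQ/dP>t$, accepts when $dQ/dP<t$, and rejects with probability $c$ on ties. It has the least Type II error among all tests whose Type I error is no larger than its own.

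For $0<s\le1$ and $\mu\ge0$, put

$$
\tau_n(s,\mu)=T\big(\mathcal N(0,I_n),\ \mathcal N(\mu e_1,s^2I_n)\big),\qquad h_n=\tau_n(r,0),\qquad h_0=\mathrm{ID}.
$$

When $s=1$, a half-space is an optimal rejection region. This gives $\tau_n(1,\mu)=G_\mu$, where $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ and $G_0=\mathrm{ID}$.

In the notation of [1], $\tau_n(\frac{x}{x+1},\mu)$ is $T(P^{\otimes n},Q_x^{\otimes(n-1)}\otimes Q_x^{\mu})$, and $h_n$ is $T(P^{\otimes n},Q_N^{\otimes n})$.

### 2.2 Normalized Mechanisms

**Definition 2 (SGM, EASGM and ASGM [1]).** Form a batch $B$ by keeping each record independently with probability $q$, and output

$$
(S_B+C\sigma Z)/a .
$$

The divisor $a$ is $1$ for SGM, $q$ times the size of the input dataset for EASGM, and $\max(|B|,1)$ for ASGM.

We omit $q=0$, where the convention of [1] makes the two output distributions identical. The baseline is the SGM guarantee of [5],

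$$
f_{\mathrm{SGM}}=qG_{1/\sigma}+(1-q)\,\mathrm{ID}.
$$

### 2.3 Privacy Analysis of Mixtures

Given finitely many weights $w_k\ge0$ summing to one and trade-off functions $f_k=T(P_k,Q_k)$, define

$$
\Big(\bigoplus_k w_kf_k\Big)(\alpha)=\inf\Big\{\sum_k w_kf_k(\alpha_k)\ :\ \alpha_k\in[0,1],\ \sum_k w_k\alpha_k\le\alpha\Big\}. \tag{1}
$$

This is the trade-off function of the game in which the adversary also sees $k$, because a test in that game is just a list of tests, one for each $k$. The likelihood ratio at $(k,y)$ is $(dQ_k/dP_k)(y)$, so a Neyman–Pearson test uses the same $(t,c)$ for every $k$. Hence (1) equals $\sum_k w_kf_k(\alpha_k(t,c))$ at $\alpha=\sum_k w_k\alpha_k(t,c)$, where $\alpha_k(t,c)$ is the Type I error of that test under $P_k$. The guarantees in [1] are written in this parametric form.

## 3 Privacy Analysis of EASGM and ASGM

**Analytical setting.** As in [1], we consider one round and the ordered pair $(D,D')$. The analysis uses three lemmas.

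**Lemma 1 (Mixtures).**

(a) $T(\sum_k w_kP_k,\sum_k w_kQ_k)\ge\bigoplus_k w_kf_k$.

(b) If $f_k\le f'_k$ for all $k$, then $\bigoplus_k w_kf_k\le\bigoplus_k w_kf'_k\le\sum_k w_kf'_k$.

The proof is in Appendix A.1.

**Lemma 2 (Mean shift).** If $0<s\le1$ and $\mu'\ge\mu\ge0$, then $\tau_n(s,\mu')\le\tau_n(s,\mu)$.

The proof is in Appendix A.2.

**Lemma 3 (Change of scale).** Let $0<s<1$ and $0<\alpha<1$. Let $X\sim\chi^2_n$, and choose $x$ with $\Pr[X\le x]=\alpha$. Then

$$
\tau_n(s,0)(\alpha)=\Pr[s^2X>x]\le\frac1\alpha\Big(\frac{2s}{1+s^2}\Big)^{n}.
$$

In particular, $\tau_n(s,0)$ is nondecreasing in $s$.

The proof is in Appendix A.3.

### 3.1 Analysis Roadmap

**Step 1: Condition on the sampling.** Each outcome leaves two isotropic Gaussians, whose trade-off function has the form $\tau_n(s,\mu)$.

**Step 2: Move the means apart.** Raising each $\mu$ to the largest value that clipping allows gives $\underline f$.

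**Step 3: Move the means together.** Lowering each $\mu$ to zero leaves a chi-square test, which gives $\overline f$ and its limit.

### 3.2 Privacy Guarantees of EASGM and ASGM

A *branch* is a pair $(B,j)$. Here $B\subseteq\{1,\dots,N\}$ is the sampled part of $D$, and $j\in\{0,1\}$ is the sampling coin of $d_{N+1}$. On input $D$, this coin is tossed and ignored. Under either dataset, the branch has probability

$$
w_{B,j}=q^{|B|+j}(1-q)^{N+1-|B|-j}.
$$

Let $a$ and $a'$ be the divisors used in this branch on $D$ and $D'$. Define

$$
s=\frac a{a'},\qquad
\mu=\frac{\|sj\,\bar g_{N+1}-(1-s)S_B\|}{C\sigma},\qquad
\overline\mu=\frac{sj+(1-s)|B|}{\sigma}. \tag{2}
$$

All three quantities depend on the branch. Table 2 lists $s$ and $\overline\mu$.

**Table 2: The branches of the two mechanisms.**

| Mechanism | Branch | $s$ | $\overline\mu$ | Name of $\tau_n(s,\overline\mu)$ in [1] |
|---|---|---|---|---|
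| EASGM | $j=0$ | $r$ | $\frac{\lvert B\rvert}{(N+1)\sigma}$ | $\underline{f_B^1}$ |
| EASGM | $j=1$ | $r$ | $\frac{N+\lvert B\rvert}{(N+1)\sigma}$ | $\underline{f_B^2}$ |
| ASGM | $j=0$ | $1$ | $0$ | $\mathrm{ID}$ |
| ASGM | $j=1,\ B\ne\emptyset$ | $\frac{\lvert B\rvert}{\lvert B\rvert+1}$ | $\frac{2\lvert B\rvert}{(\lvert B\rvert+1)\sigma}$ | $\underline{f_B^2}$ |
| ASGM | $j=1,\ B=\emptyset$ | $1$ | $\frac1\sigma$ | $G_{1/\sigma}$ |

The per-pair and worst-case guarantees of [1] are therefore

$$
f=\bigoplus_{B,j}w_{B,j}\,\tau_n(s,\mu),\qquad
\underline f=\bigoplus_{B,j}w_{B,j}\,\tau_n(s,\overline\mu).
$$

**Theorem 1 (Privacy guarantee; Theorems 3.6 and 3.7 of [1]).** For both EASGM and ASGM,

$$
T(\mathcal M(D),\mathcal M(D'))\ge f\ge\underline f .
$$

The first inequality is an equality when $q=1$.

The proof is in Appendix A.4.

### 3.3 Comparison with SGM

Let $p$ be the total weight of the branches with $s<1$. By Table 2, $p=1$ for EASGM and $p=q-q(1-q)^N$ for ASGM. In both cases the upper bound of [1] is

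$$
\overline f=p\,h_{n-1}+(1-p)\,\mathrm{ID}.
$$

**Theorem 2 (Upper bound and limit; contains Theorems 3.8–3.11 of [1]).** For both mechanisms,

$$
f\le p\,h_n+(1-p)\,\mathrm{ID}\le\overline f .
$$

For every $\alpha\in(0,1]$ and $m\ge0$,

$$
h_m(\alpha)\le\frac1\alpha\exp\Big(-\frac{m}{2N^2+2N+1}\Big). \tag{3}
$$

Consequently, $\overline f(\alpha)\to(1-p)(1-\alpha)$ as $n\to\infty$.

The proof is in Appendix A.5.

Fix $\alpha\in(0,1)$. The value $f_{\mathrm{SGM}}(\alpha)$ is positive and independent of $n$. For EASGM, Theorem 2 thus gives $f(\alpha)<f_{\mathrm{SGM}}(\alpha)$ for all large $n$. For ASGM, it gives the same conclusion whenever $(1-q)^N(1-\alpha)<G_{1/\sigma}(\alpha)$, which holds if $N$ is large or $q$ is close to one. These are the comparisons drawn in [1].

When $q<1$, the function $f$ is only a lower bound on the privacy curve, so these comparisons do not by themselves exhibit an attack. The next theorem does.

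**Theorem 3 (Actual leakage).** Let $p_*=1$ for EASGM and $p_*=q^{N+1}$ for ASGM. If $n\ge N+2$, then

$$
T(\mathcal M(D),\mathcal M(D'))\le1-p_*+p_*\,h_{n-N-1}.
$$

Hence, for fixed $N$, $q$ and $\sigma$ and all sufficiently large $n$, both mechanisms violate $f_{\mathrm{SGM}}$ on every such pair $(D,D')$.

The proof is in Appendix A.6.

### 3.4 Takeaways

The monotonicity properties recorded in [1] follow at once.

- **Dimension.** The bound $\overline f$ is nonincreasing in $n$, because a test may ignore a coordinate.
- **Dataset size.** For EASGM, $\overline f$ is nondecreasing in $N$, by Lemma 3.
- **Sampling ratio.** For ASGM, $\overline f$ is nonincreasing in $q$, because $p=q\,(1-(1-q)^N)$ increases with $q$ and $h_{n-1}\le\mathrm{ID}$.

By (3) and Theorem 3, EASGM offers almost no privacy once $n$ is a large multiple of $N^2$.

## 4 Related Work

**Normalized DP-SGD.** Lebeda et al. [6] noted that normalizing by the expected batch size accesses the private dataset size. Cebere et al. [7] found this dependence in Opacus. Feldman, McMillan and Talwar [8] studied how to protect batch counts that an adversary can observe.

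The closest work is [1], to which the statements of Theorems 1 and 2 are due, apart from the explicit rate and the sharpening from $h_{n-1}$ to $h_n$. We also take from [1] the reduction to branches and their affine standardization. Formula (1) is essentially their Lemma 3.1, and Lemma 1(b) corresponds to their Lemmas 3.2 and 3.3. Lemma 1(a) is the mixture bound of Wang et al. [9]. We reprove each of these facts.

**Testing Gaussians of unequal variance.** The quadratic shape of the optimal test is classical, and [1] uses its one-dimensional form. Chi-square descriptions of the resulting curves appear in ROC analysis [10] and in differential privacy [11]. That a ball loses Gaussian mass as it moves away from the mean is a special case of Anderson's inequality [12]; we verify this case directly. The estimate in Lemma 3 is a Chernoff bound [13]. Our contribution is to combine these elementary facts with a fixed test, so that the optimal threshold never has to be differentiated.

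## 5 Conclusion and Limitations

The privacy bounds for EASGM and ASGM follow from one Gaussian comparison. The largest mean shift gives the guarantee, and zero mean shift gives its degradation with the dimension.

**Single-round scope.** We do not revisit the central limit approximations, multi-round bounds or experiments of [1].

**Size of the ASGM violation.** The probability $q^{N+1}$ in Theorem 3 is tiny for typical parameters. The theorem refutes the SGM guarantee for ASGM, but it does not show a practically large violation.

## A Proof

### A.1 Proof of Lemma 1

Suppose a test has errors $(\alpha_k,\beta_k)$ on the pair $(P_k,Q_k)$. Then $\beta_k\ge f_k(\alpha_k)$, and its errors on the mixtures are $\sum_k w_k\alpha_k$ and $\sum_k w_k\beta_k$. This proves (a).

In (b), the first inequality is immediate from (1). The second follows by taking every $\alpha_k=\alpha$. ∎

### A.2 Proof of Lemma 2

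For $s=1$, the claim is visible in the formula for $G_\mu$. Let $s<1$. After a translation, $\tau_n(s,\nu)=T(P_\nu,Q)$, where

$$
P_\nu=\mathcal N(-\nu e_1,I_n),\qquad Q=\mathcal N(0,s^2I_n).
$$

The alternative $Q$ now does not depend on $\nu$. With $\kappa=s^{-2}-1>0$ and $b=\mu/\kappa\ge0$,

$$
2\log\frac{dQ}{dP_\mu}(y)=-\kappa\|y\|^2+2\mu y_1+\text{const}=-\kappa\|y-be_1\|^2+\text{const}. \tag{4}
$$

By the Neyman–Pearson lemma, the ball $R$ centered at $be_1$ with $P_\mu(R)=\alpha$ is an optimal rejection region for $P_\mu$ against $Q$.

Keep $R$ fixed. Given $y_2,\dots,y_n$, whose distribution does not depend on $\nu$, the event $y\in R$ is either empty or of the form $|y_1-b|\le\ell$. In the latter case its conditional probability under $P_\nu$ is

$$
\Phi(\nu+b+\ell)-\Phi(\nu+b-\ell).
$$

This is nonincreasing in $\nu\ge0$, since $\varphi(u+\ell)\le\varphi(u-\ell)$ for $u,\ell\ge0$. Therefore $P_{\mu'}(R)\le\alpha$, and

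$$
\tau_n(s,\mu')(\alpha)\le1-Q(R)=\tau_n(s,\mu)(\alpha).\qquad∎
$$

### A.3 Proof of Lemma 3

By (4) with $\mu=0$, the optimal test rejects when $\|y\|^2\le x$. Its Type II error is $\Pr[s^2X>x]$. This is nondecreasing in $s$, because $x$ does not depend on $s$.

Let $X'$ be an independent copy of $X$, and put $\lambda=(1-s^2)/(4s^2)$. Using $\mathbb E\,e^{tX}=(1-2t)^{-n/2}$ for $t<1/2$,

$$
\begin{aligned}
\alpha\Pr[s^2X>x]&=\Pr[X'\le x<s^2X]\le\mathbb E\,e^{\lambda(s^2X-X')}\\
&=\big[(1-2\lambda s^2)(1+2\lambda)\big]^{-n/2}=\Big(\frac{2s}{1+s^2}\Big)^n.\qquad∎
\end{aligned}
$$

### A.4 Proof of Theorem 1

In branch $(B,j)$, the outputs on $D$ and $D'$ are

$$
\frac{S_B+C\sigma Z}{a}\qquad\text{and}\qquad\frac{S_B+j\bar g_{N+1}+C\sigma Z}{a'}.
$$

The map $y\mapsto(ay-S_B)/(C\sigma)$ sends them to $Z$ and $v+sZ$, where

$$
v=\frac{sj\,\bar g_{N+1}-(1-s)S_B}{C\sigma}.
$$

An orthogonal map then sends $v$ to $\mu e_1$, so the trade-off function of the branch is $\tau_n(s,\mu)$. Lemma 1(a) gives the first inequality. It is an equality when $q=1$, because only one branch then has positive weight.

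Since $s\le1$ and $\|\bar g_i\|\le C$, the triangle inequality gives $\mu\le\overline\mu$ in (2). Lemmas 2 and 1(b) now give $f\ge\underline f$. ∎

### A.5 Proof of Theorem 2

By Lemma 2, every branch satisfies $\tau_n(s,\mu)\le\tau_n(s,0)$. If $s=1$, the right side is $\mathrm{ID}$. Otherwise $s\le r$ by Table 2, and the right side is at most $h_n$ by Lemma 3. Lemma 1(b) therefore gives $f\le p\,h_n+(1-p)\,\mathrm{ID}$. Ignoring one coordinate gives $h_n\le h_{n-1}$.

Inequality (3) is trivial for $m=0$ or $\alpha=1$. Otherwise it follows from Lemma 3 and

$$
\frac{2r}{1+r^2}=1-\frac1{2N^2+2N+1}.
$$

Taking $m=n-1\to\infty$ gives the limit of $\overline f$. ∎

### A.6 Proof of Theorem 3

Choose a subspace of dimension $m=n-N-1$ orthogonal to $\bar g_1,\dots,\bar g_{N+1}$. Let $A$ be the largest possible divisor on $D$, namely $Nq$ for EASGM and $N$ for ASGM. Project the output onto the subspace, multiply by $A/(C\sigma)$, and call the result $Y$. Then

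$$
\|Y\|^2=(A/a)^2X,
$$

where $a$ is the divisor actually used and $X\sim\chi^2_m$ is independent of the batch.

Reject when $\|Y\|^2\le x$, where $\Pr[X\le x]=\alpha$. On $D$ we have $A/a\ge1$, so the Type I error is at most $\alpha$. On $D'$ we have $A/a=r$ with probability $p_*$: always for EASGM, and when all $N+1$ records are sampled for ASGM. By Lemma 3, the Type II error is at most $1-p_*+p_*h_m(\alpha)$.

Finally, $f_{\mathrm{SGM}}(\alpha)\to1$ as $\alpha\downarrow0$, so we can fix $\alpha\in(0,1)$ with $f_{\mathrm{SGM}}(\alpha)>1-p_*$. For EASGM, any $\alpha\in(0,1)$ will do. By (3), the bound just proved is below $f_{\mathrm{SGM}}(\alpha)$ for all large $n$, uniformly in the gradients. ∎
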